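# A sharp threshold for the convergence of gradient sampling iterates on semialgebraic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theory of gradient sampling (GS) shows that cluster points of the iterates are stationary. We ask whether the iterates themselves converge when the data are semialgebraic. The answer depends on the test that reduces the sampling radius $\epsilon$. The feasible SQP-GS algorithm of Tang, Liu, Jian and Li reduces it when the predicted decrease is at most $\nu\epsilon^2$; we allow $\nu\epsilon^\kappa$. For $\kappa<2$ and uniformly positive definite, bounded metrics, every run with a cluster point satisfying the Mangasarian–Fromovitz condition has finite length. For every $\kappa\ge2$, including the published value, we construct a coercive, locally Lipschitz, semialgebraic function on $\mathbb R^5$ on which the algorithm with the identity metric has a whole circle of cluster points with positive probability. Consequently, unconstrained GS with geometrically decreasing parameters converges almost surely on all coercive, locally Lipschitz, semialgebraic functions if and only if the radius shrinks by a smaller factor than the stationarity tolerance.

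**Keywords** Nonsmooth optimization · Gradient sampling · Feasible algorithm · Semialgebraic function · Kurdyka–Łojasiewicz inequality

**Mathematics Subject Classifications (2020)** 90C30 · 49J52 · 14P10

## 1 Introduction

This paper concerns the iterates that gradient sampling methods generate for the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c_i(x)\le0,\ \ i\in I=\{1,\dots,m\},\tag{1}$$

whose data are locally Lipschitz. We write $\mathcal F$ for the feasible set and allow $I=\emptyset$.

For unconstrained problems, the *gradient sampling* (GS) algorithm of Burke, Lewis and Overton [1] evaluates gradients at random points within distance $\epsilon$ of the iterate. It then searches along the negative of the shortest vector in their convex hull. If that vector is shorter than a tolerance, the radius and the tolerance are both reduced. Kiwiel [2] strengthened the analysis, and [3] surveys later work.

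Constraints were brought in through *sequential quadratic programming* (SQP). Curtis and Overton [4] used a penalty function. Tang, Liu, Jian and Li [5] used the *improvement function*

$$\psi_x(y)=\max\{f(y)-f(x);\ c_i(y),\ i\in I\},$$

which keeps the iterates feasible and the objective monotone. Both methods reduce the radius when the predicted decrease is at most $\nu\epsilon^2$.

The global theorems of [1–5] concern cluster points. Local rates [6] need nondegeneracy, and complexity bounds for related methods [7, 8] concern approximate stationarity. These results leave open whether the sequence has a limit.

For semialgebraic data there are good reasons to expect a limit. The Kurdyka–Łojasiewicz (KL) inequality [9, 10] yields convergence of line search methods on smooth functions [11], of proximal methods [12], of SQP methods with smooth constraints [13], and of GS-like inexact gradient methods on smooth functions [14]. Even the subgradient method, which is not monotone, converges on semialgebraic functions when its steps are of order $1/k$ and its iterates are bounded [15, 16]. The divergent examples in [11, 17] are not semialgebraic. The KL argument does not carry over to GS, however, because a convex combination of sampled gradients can be much shorter than every subgradient at the iterate.

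We show that the expectation is false, and we identify the change that repairs it. Replace the threshold $\nu\epsilon^2$ by $\nu\epsilon^\kappa$.

- If $\kappa<2$ and the metrics are uniformly positive definite and bounded, every run with a cluster point satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ) has finite length. Its limit is almost surely a Karush–Kuhn–Tucker (KKT) point (Theorem 1). Clarke regularity and isolated stationary points are not required.
- If $\kappa\ge2$, then for every choice of the other scalar parameters there is an unconstrained semialgebraic problem in $\mathbb R^5$ on which, with the identity metric and with positive probability, the iterates wind forever around a circle of global minimizers (Theorem 2).

Thus the published exponent is exactly the first one at which convergence fails. Corollary 1 gives the resulting necessary and sufficient condition for unconstrained GS.

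The positive result rests on a KL inequality that tolerates a sampling radius proportional to the objective gap. Its proof adapts the curve selection argument of Kurdyka [9]. Davis and Jiang [18] use a related inequality near nondegenerate minimizers. The main work is the counterexample, where the samples are random and nearly all of their outcomes must be controlled.

Two limits should be noted: Theorem 1 says nothing about runs in which MFCQ fails at every cluster point, and Theorem 2 does not cover quasi-Newton metrics. Section 2 collects the tools, and Section 3 states the algorithm. Sections 4 and 5 prove convergence and divergence, respectively, and Section 6 concludes. Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B_\epsilon(x)$ is a closed ball.

## 2 Preliminaries

The positive result holds in any o-minimal structure on the real field [19]. The reader may take "definable" to mean "semialgebraic".

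**Assumption 1** *The functions $f$ and $c_i$, $i\in I$, are locally Lipschitz and definable in a common o-minimal structure.*

The data are then continuously differentiable on a common open set $\mathcal D$ of full measure. We write $\bar\partial$ for the Clarke subdifferential [20] and use the following facts.

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable function on $(0,\bar s)$ is $C^1$ and monotone near $0$, and its derivative is definable [19].
- **(F2)** A definable family of nonempty sets has a definable selection [19].
- **(F3)** If $\varphi$ is definable and locally Lipschitz, then the graph of $\bar\partial\varphi$ is definable. Along every $C^1$ arc $y$, for almost every $s$, one has $(\varphi\circ y)'(s)=g^Ty'(s)$ for all $g\in\bar\partial\varphi(y(s))$; see [10] and [21, Theorem 5.8].

**Lemma 1** *Let $e$ be a bounded definable map on $(0,\bar s)$. As $s\downarrow0$,*

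(i) *$\|e'\|$ is integrable;*

(ii) *if $\|e(s)\|\le Ms$, then $\|e'(s)\|\le M+o(1)$;*

(iii) *if $e$ is real and nonnegative, then $e'(s)\le e(s)/s+o(1)$.*

*Proof* By (F1), the components of $e$ and $e'$ are monotone near $0$. This gives (i), and l'Hôpital's rule gives (ii).

For (iii), if $e'$ is nonincreasing, then $e(s)\ge se'(s)$. If $e'$ is nondecreasing with limit $l$ at $0$, then either $l=-\infty$ and $e'<0$ near $0$, or $e(s)\ge ls$ and $e'(s)=l+o(1)$. □

Put $I_0=I\cup\{0\}$ and $c_0=f$. Define the slacks $e_0=0$ and $e_i=-c_i$ for $i\in I$. For $x\in\mathcal F$ let

$$N_\epsilon(x)=\min\Big\{\|G\|^2+E:\ (G,E)\in\mathrm{co}\{(g,e_i(x)):\ g\in\bar\partial c_i(y),\ y\in\mathbb B_\epsilon(x),\ i\in I_0\}\Big\}.\tag{2}$$

The equation $N_0(x)=0$ is the Fritz John condition. We say that MFCQ holds at $x\in\mathcal F$ if

$$0\notin\mathrm{co}\bigcup\{\bar\partial c_i(x):\ i\in I,\ c_i(x)=0\}.$$

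This is automatic if no constraint is active. A Fritz John point satisfying MFCQ is a KKT point.

## 3 The feasible SQP-GS algorithm with a general exponent

The following is the algorithm of [5] with its stopping test removed and its exponent $2$ replaced by $\kappa$.

**Algorithm 1**

**Step 0. Initialization.** Fix $\epsilon^0,\nu,\kappa>0$, $\alpha,\beta,\gamma\in(0,1)$, an integer $p\ge n+1$ and $x^0\in\mathcal F\cap\mathcal D$. Let $k=0$.

**Step 1. Sampling.** Choose a symmetric positive definite matrix $H^k$. Then, for each $i\in I_0$, let $\mathcal B_i^k$ consist of $x^k$ and $p$ independent uniform points of $\mathbb B_{\epsilon^k}(x^k)\cap\mathcal D$.

**Step 2. Direction.** Let $(d^k,z^k)$ solve

$$\min_{d,z}\ z+\tfrac12d^TH^kd\quad\text{s.t.}\quad\nabla c_i(y)^Td-e_i(x^k)\le z,\ \ y\in\mathcal B_i^k,\ i\in I_0.\tag{3}$$

**Step 3. Radius.** If $-z^k\le\nu(\epsilon^k)^\kappa$, let $\epsilon^{k+1}=\gamma\epsilon^k$ and $x^{k+1}=x^k$, and go to Step 5. Otherwise let $\epsilon^{k+1}=\epsilon^k$.

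**Step 4. Line search.** Let $\lambda^k$ be the first $\lambda$ among $1,\beta,\beta^2,\dots$ with

$$\psi_{x^k}(x^k+\lambda d^k)<\alpha\lambda z^k.\tag{4}$$

Let $x^{k+1}=x^k+\lambda^kd^k$ if this point lies in $\mathcal D$. Otherwise take any $x^{k+1}\in\mathcal D$ with

$$\psi_{x^k}(x^{k+1})\le\alpha\lambda^kz^k,\qquad\|x^k+\lambda^kd^k-x^{k+1}\|\le\min\{\lambda^k,\epsilon^k\}\|d^k\|.\tag{5}$$

**Step 5.** Increase $k$ by one and return to Step 1.

**Remark 1** In [1, 2] the direction is normalized, which amounts to dividing the trial values of $\lambda$ by $\|d^k\|$. All statements and proofs below cover this *normalized variant* too.

**Assumption 2** *There are $b\ge a>0$ with $a\|d\|^2\le d^TH^kd\le b\|d\|^2$ for all $k$ and $d$.*

**Lemma 2** *Under Assumptions 1 and 2, the iterates are feasible and*

$$-z^k\ge\min\{1,1/b\}\,N_{\epsilon^k}(x^k).\tag{6}$$

*Whenever Step 4 is executed, it is well defined and*

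$$f(x^k)-f(x^{k+1})\ \ge\ \alpha\lambda^k|z^k|\ \ge\ \tfrac12\alpha\sqrt{a|z^k|}\,\|x^{k+1}-x^k\|.\tag{7}$$

*Proof* The dual of (3) minimizes $\frac12G^T(H^k)^{-1}G+E$ over the convex hull of the pairs $(\nabla c_i(y),e_i(x^k))$, $y\in\mathcal B_i^k$, $i\in I_0$. Its solution $(G^k,E^k)$ satisfies

$$d^k=-(H^k)^{-1}G^k,\qquad-z^k=(G^k)^T(H^k)^{-1}G^k+E^k.\tag{8}$$

If $x^k$ is feasible, then $E^k\ge0$. This gives (6) and $|z^k|\ge a\|d^k\|^2$.

Since $x^k$ belongs to every $\mathcal B_i^k$, the derivative of $\psi_{x^k}$ at $x^k$ along $d^k$ is at most $z^k$. So (4) holds for small $\lambda$ when $z^k<0$, and (5) can be met by continuity. These conditions give feasibility of $x^{k+1}$, the first inequality in (7), and $\|x^{k+1}-x^k\|\le2\lambda^k\|d^k\|$. The second inequality in (7) follows. □

## 4 Convergence for $\kappa<2$

We first prove the KL inequality for the sampled residual (2).

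**Lemma 3** *Let Assumption 1 hold, and let MFCQ hold at $\bar x\in\mathcal F$. There are a closed ball $U$ centered at $\bar x$, numbers $\tau,\bar s>0$, and a positive, nonincreasing, integrable function $\omega$ on $(0,\bar s)$ such that*

$$N_\epsilon(x)\ge\omega(s)^{-2}$$

*whenever $x\in U\cap\mathcal F$, $s=f(x)-f(\bar x)\in(0,\bar s)$ and $\epsilon\le\tau s$.*

*Proof* There are $\bar\mu\in(0,1)$ and a ball $U$ with the following property. For $x\in U\cap\mathcal F$ and small $\epsilon$, any convex combination in (2) with $\|G\|^2+E\le\bar\mu$ gives the index $0$ a total weight of at least $\bar\mu$. Otherwise there would be combinations with $x\to\bar x$, $\epsilon\to0$ and $G\to0$ in which the weights of $f$ and of the inactive constraints tend to zero. By upper semicontinuity of $\bar\partial$, this contradicts MFCQ.

Let $L$ be a Lipschitz constant of the data near $U$. Put $\tau=\bar\mu/(8L)$ and

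$$M(s)=\min\{N_{\tau s}(x):\ x\in U\cap\mathcal F,\ f(x)=f(\bar x)+s\}.$$

By (F1), the set on the right is either empty for all small $s>0$, in which case there is nothing to prove, or nonempty for all small $s>0$. In the second case the minimum is attained, by compactness.

By Carathéodory's theorem and (F2), we can choose definably a minimizer $x(s)$, and for $j=1,\dots,n+2$ convex weights $\mu_j(s)$, points $y_j(s)\in\mathbb B_{\tau s}(x(s))$ and vectors $g_j(s)\in\bar\partial c_{i_j}(y_j(s))$, such that

$$M=\|G\|^2+E,\qquad G=\sum_j\mu_jg_j,\qquad E=\sum_j\mu_je_{i_j}(x).$$

For small $s$ the indices $i_j$ are constant and all these arcs are $C^1$. The identity in (F3) also holds for all small $s$, since its exceptional set is definable and null.

Apply Lemma 1(ii) to $y_j-x$ and to $c_{i_j}(y_j)-c_{i_j}(x)$. This gives

$$g_j^Tx'=(c_{i_j}\circ y_j)'-g_j^T(y_j-x)'\ \ge\ (c_{i_j}\circ x)'-2L\tau-o(1).$$

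The derivative $(c_{i_j}\circ x)'$ equals $1$ if $i_j=0$. Otherwise it is at least $-e_{i_j}(x)/s-o(1)$, by Lemma 1(iii). Hence

$$G^Tx'\ \ge\ \sum_{j:\,i_j=0}\mu_j-\frac Es-\frac{\bar\mu}4-o(1).$$

If $M(s)\le\bar\mu s/4$ and $s$ is small, the right side is at least $\bar\mu/4$. So for all small $s$ we have $M(s)>0$ and

$$M(s)^{-1/2}\le2(\bar\mu s)^{-1/2}+4\|x'(s)\|/\bar\mu.$$

The right side is integrable by Lemma 1(i) and monotone near $0$ by (F1). It is unbounded, so it is nonincreasing, and we take it as $\omega$. Finally, $N_\epsilon\ge N_{\tau s}$ for $\epsilon\le\tau s$. □

The next lemma serves only to identify the limit. It follows the argument of Kiwiel [2, Theorem 3.3], which was adapted to constraints in [4, 5].

**Lemma 4** *Under Assumptions 1 and 2, almost surely the following holds: if $x^k\to\bar x$, then $N_0(\bar x)=0$.*

*Proof* Fix countable bases of open sets $\mathcal U$ of matrices and nonempty open sets $\mathcal T$ of sample tuples. By the conditional Borel–Cantelli lemma, almost every run has this property: if for infinitely many $k$ we have $H^k\in\mathcal U$ and $\mathcal T$ lies in the sampling region, then the sample falls in $\mathcal T$ for infinitely many of those $k$.

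Consider such a run with $x^k\to\bar x$. If $\epsilon^k\to0$, the conclusion follows from Step 3, (6) and upper semicontinuity. Suppose instead that $\epsilon^k=\epsilon$ for all large $k$. Then $|z^k|>\nu\epsilon^\kappa$ for those $k$, and $\lambda^k\to0$ by (7).

Let $\bar H$ be a cluster point of $\{H^k\}$, and put

$$\mathcal K=\mathrm{cl\,co}\{(\nabla c_i(y),e_i(\bar x)):\ \|y-\bar x\|<\epsilon,\ y\in\mathcal D,\ i\in I_0\}.$$

Let $(\bar G,\bar E)$ be the unique minimizer of $\frac12G^T\bar H^{-1}G+E$ on $\mathcal K$. By Carathéodory's theorem it can be approximated with $n+1$ gradients of each function, and these gradients are continuous on $\mathcal D$. So there is a subsequence along which $H^k\to\bar H$, all samples lie in the open ball, and the distance from $(\bar G,\bar E)$ to the sampled hull tends to zero.

Along this subsequence $(G^k,E^k)\to(\bar G,\bar E)$. By (8), $(d^k,z^k)\to(\bar d,\bar z)$ with $\bar z<0$. Optimality of $(\bar G,\bar E)$ gives

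$$g^T\bar d-e\le\bar z\quad\text{for all }(g,e)\in\mathcal K.$$

On the other hand, (4) fails at $\lambda^k/\beta\le1$ for large $k$. Lebourg's mean value theorem [20] gives an index $i$ and a subgradient $g$ of $c_i$ on the trial segment with $g^Td^k-e_i(x^k)\ge\alpha z^k$. In the limit we obtain $(g,e)\in\mathcal K$ with $g^T\bar d-e\ge\alpha\bar z>\bar z$, a contradiction. □

**Theorem 1** *Let Assumptions 1 and 2 hold, and let $0<\kappa<2$. If a run of Algorithm 1 has a cluster point $\bar x$ satisfying MFCQ, then*

$$\sum_k\|x^{k+1}-x^k\|<\infty\qquad\text{and}\qquad x^k\to\bar x.$$

*This holds for every realization of the samples. Almost surely, such a limit $\bar x$ is a KKT point.*

*Proof* The numbers $s_k=f(x^k)-f(\bar x)$ decrease to $0$. Take $U,\tau,\bar s,\omega$ from Lemma 3. Consider an iteration with $x^k\in U$ and $s_k<\bar s$ that executes Step 4, so that $s_k>0$.

**Case I** $\epsilon^k\le\tau s_k$. By (6) and Lemma 3, $|z^k|\ge\min\{1,1/b\}\,\omega(s_k)^{-2}$.

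**Case II** $\epsilon^k>\tau s_k$. By Step 3, $|z^k|>\nu(\tau s_k)^\kappa$.

In both cases, (7) and monotonicity give a constant $C$, independent of $k$, with

$$\|x^{k+1}-x^k\|\le C\int_{s_{k+1}}^{s_k}\big(\omega(s)+s^{-\kappa/2}\big)\,ds.\tag{9}$$

The integrand is integrable at $0$ because $\kappa<2$.

Choose $k_0$ with $s_{k_0}<\bar s$ such that $\|x^{k_0}-\bar x\|+C\int_0^{s_{k_0}}(\omega(s)+s^{-\kappa/2})\,ds$ is less than the radius of $U$. By induction and (9), all later iterates lie in $U$ and the sequence has finite length. Its limit is $\bar x$. Lemma 4 and MFCQ give the last claim. □

## 5 Divergence for $\kappa\ge2$

In this section $n=5$, $I=\emptyset$, $H^k$ is the identity and $\kappa\ge2$. Then $-d^k$ is the shortest vector in the convex hull of the gradients in Step 2, and $z^k=-\|d^k\|^2$. Dropping the index $k$, each of these gradients $g$ satisfies

$$g^Td\le-\|d\|^2,\quad\text{with equality if $g$ has positive weight.}\tag{10}$$

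**The function.** Put

$$\eta=\frac{1-\alpha}{20},\quad A=\frac{16}\alpha,\quad\zeta=\frac{10^{-3}}A,\quad K=\frac{2\cdot10^6A}\gamma,\quad\Lambda=\max\Big\{\frac{25}{\eta^2},\ 10^{11}AK,\ 10^4K\sqrt\nu\Big\}.$$

Choose trigonometric polynomials $P,Q$ with values in $[1,100]$ such that

$$1-2\zeta\le\frac{P'}P\le1-\zeta,\qquad1+\zeta\le\frac{Q'}Q\le1+2\zeta\qquad\text{for }|\theta|\le\frac{2\pi}3.\tag{11}$$

They are obtained by approximating, in the $C^1$ norm, smooth periodic extensions of $10\exp((1\mp\frac32\zeta)\theta)$ from this arc. For $j=0,1$ define

$$A_j=AP(\theta-j\pi),\qquad B_0=10AQ(\theta),\qquad B_1=2000AQ(\theta-\pi),$$

$$C_j=B_j+500A\big(\cos(\theta-j\pi)+\tfrac12\big).$$

Write $x=(\xi,r,u,v)\in\mathbb R^2\times\mathbb R^3$, and let $\theta$ be the polar angle of $\xi$. For $\|\xi\|<1/2$, substitute $2\xi$ for $(\cos\theta,\sin\theta)$ in fixed polynomial expressions of the functions above. Set

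$$q=\|\xi\|-1,\quad w=(u,v,q),\quad W=\|w\|+\eta|q|,\quad t=r^{10},\quad\sigma=r^8,\quad\delta=r^{14},$$

and define

$$\begin{aligned}
F&=t+\min\{W,\ \max\{\delta+\sigma v,\ \delta/2\}\},\\
M_j&=\min\{\Lambda|u|-tB_j,\ \ tA_j,\ \ tC_j-\Lambda|u|+\sigma v\},\qquad j=0,1,\\
M_2&=\min\{\Lambda|u|,\ \ 2\Lambda|u|-Kt+\sigma v\},\\
f&=\max\{F,\ M_0,\ M_1,\ M_2,\ \|w\|\}.
\end{aligned}\tag{12}$$

The function $f$ is locally Lipschitz and semialgebraic. Since $f\ge\max\{t,\|w\|\}$, it is coercive, and it vanishes exactly on the circle

$$\Gamma=\{\|\xi\|=1,\ r=u=v=0\}.$$

The iterates will stay in the narrow pit where $f=t+W$, which the samples rarely hit. Most sampled directions run into a wall of the pit and hardly reduce $t$. The others are nearly tangent to $\Gamma$ and always have the same orientation.

**Notation.** Let $\rho=dt/dr=10r^9$ and $h=f-t$. Then $h\ge\min\{W,\delta/2\}\ge0$ everywhere. In particular,

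$$h<\delta/2\quad\Longrightarrow\quad\|w\|\le W\le h.\tag{13}$$

Asymptotic symbols refer to $r\downarrow0$, with constants depending only on $\alpha,\beta,\gamma,\nu,p$ and the fixed polynomials $P,Q$. A quantity is $\Omega(y)$ if it is at least a positive constant times $y$. The number $\bar r>0$ is taken small enough for all the estimates below.

**Definition 1** *A state $(x,\epsilon)$ is regular if*

$$x\in\mathcal D,\qquad0<r\le\bar r,\qquad h\le2r^{19},\qquad\gamma K/2\le\Lambda\epsilon/f(x)\le4K.$$

For small $r>0$, inspection of (12) shows that $f=t+W$ wherever $W<\delta/2$. By (13), this holds near the point $x$ of a regular state. Also $q\ne0$ at $x$, because $x\in\mathcal D$.

We resolve vectors in the orthonormal frame at $x$ given by the directions of increasing $\theta,q,r,u,v$. The gradient $g^0=\nabla f(x)$ satisfies

$$g^0_\theta=0,\qquad g^0_r=\rho,\qquad(g^0_u,g^0_v,g^0_q)=\frac w{\|w\|}+(0,0,\eta\,\mathrm{sign}\,q),\qquad|g^0_q|\ge\eta.\tag{14}$$

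**The samples.** In a regular state, $\epsilon=\Omega(t)$ and $\epsilon\le5Kt/\Lambda$. Throughout $\mathbb B_\epsilon(x)$, the coordinate $r$ varies by a factor $1+O(r^9)$, and we have $\|w\|<t/2$ and $\sigma v=O(r^{18})$.

Say that a sample *hits the pit* if $\|w\|\le3\delta$ there. This has probability $O(\delta^3/\epsilon^3)=O(r^{12})$. At almost every other sample, $\nabla f$ is the gradient of a piece selected in (12), of one of four types:

- a *cap* $tA_j$;
- a *ramp* $\Lambda|u|-tB_j$;
- the *outer* piece $\Lambda|u|$;
- a *marked* piece, meaning one that contains the term $\sigma v$.

The *side* of a sample is the sign of its coordinate $u$.

An unmarked piece has the form $tS(\theta)$ or $\Lambda|u|+tS(\theta)$. With $S$ evaluated at the sample, its gradient has $g_u=0$ or $\pm\Lambda$, respectively, and

$$g_v=0,\quad g_r=\rho S\,(1+O(r^9)),\quad g_\theta=tS'(1+O(r^9)),\quad|g_q|\le t|S'|\epsilon\,(1+o(1)).\tag{15}$$

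A marked piece has

$$g_v=\sigma(1+o(1)),\quad g_u=O(1),\quad g_r=O(\rho),\quad g_\theta=O(t),\quad g_q=O(t^2).\tag{16}$$

If $M_j$ with $j\in\{0,1\}$ is selected at a sample, then $2t\le2M_j\le t(C_j-B_j)+\sigma v$ there. This forces $\cos(\theta-j\pi)>-1/2$. Hence (11) applies to every sampled cap and ramp.

**Lemma 5** *Suppose the state is regular and no sample hits the pit. Let $-d$ be the shortest vector in the convex hull of the sampled gradients, with or without $g^0$. Then one of the following holds.*

(a) *Outer samples occur on both sides, and $d=0$.*

(b) *The direction is fast: $\|d\|\ge A\rho/2$.*

(c) *The direction is slow: $\|d\|=O(t)$ and*

$$9\cdot10^{-4}\,t\le d_\theta\le0.41\,t,\qquad d_r=O(tr),\qquad d_q=O(t^2+|d_u|+|d_v|).$$

*Proof* Suppose (a) and (b) fail, and let $\mu$ denote the weights representing $-d$. We read (14)–(16) one component at a time.

The $q$-component shows that $g^0$ has weight $O(\rho)$. The $v$-component then shows that the marked samples have total weight $O(\rho/\sigma)=O(r)$.

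By the $u$-component, the total weights of ramp and outer samples on the two sides differ by $O(r)$. Outer samples occur on at most one side, so their weight exceeds that of the ramps by at most $O(r)$.

Put $X=\sum_{\rm caps}\mu A_j$ and $Y=\sum_{\rm ramps}\mu B_j$. Since $A_j\ge A$ and $B_j\ge10A$, we obtain

$$X+Y\ge A-O(r),\qquad-d_r/\rho=X-Y+O(r).\tag{17}$$

As $|d_r|<A\rho/2$, both $X$ and $Y$ are at least $A/5$. So there are a cap, a ramp, and a ramp or outer sample on the opposite side, all with positive weight.

The mean of the last two gradients has $r$-component at most $-4A\rho$. The cap has $r$-component at least $A\rho/2$. Both vectors have zero $u$- and $v$-components, and their $\theta$- and $q$-components are $O(t)$. A convex combination of them has zero $r$-component, so $\|d\|=O(t)$. Applying (10) to each of the two vectors gives $\rho d_r=O(t^2)$, that is, $d_r=O(tr)$.

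Now (17) gives $X-Y=O(r)$ and $A/2-O(r)\le X\le100A$. By (11),

$$\frac{d_\theta}t=\sum_{\rm ramps}\mu B_j'-\sum_{\rm caps}\mu A_j'+O(r)\in\big[2\zeta X-O(r),\ 4\zeta X+O(r)\big].$$

This proves the bounds on $d_\theta$.

If $g^0$ has zero weight, then $d_q=O(t^2)$. Otherwise equality holds in (10) for $g^0$, and (14) gives $\eta|d_q|\le\|d\|^2+\rho|d_r|+|d_u|+|d_v|$. □

We write $\Delta$ for the change in one iteration.

**Lemma 6** *Suppose the state is regular and no sample hits the pit.*

(i) *The radius is reduced exactly in case (a), and then $\Lambda\epsilon/f(x)\ge K/2$.*

(ii) *A fast step satisfies $\|\Delta x\|\le|\Delta f|/(4\rho)$ and $\Delta h\le-|\Delta f|/2\le-|\Delta t|$.*

(iii) *A slow step, with $\ell=\lambda\|d\|$, satisfies*

$$\ell=O(r^{9.5}),\qquad\Delta h\le|\Delta t|=O(\ell t+\rho t^2),\qquad\Delta\theta\ge\Omega(\ell)-O(t^2).$$

*Proof* (i) In cases (b) and (c), $\|d\|>5\cdot10^{-4}t\ge\sqrt\nu\,\epsilon$. Since $\kappa\ge2$ and $\epsilon\le1$, the radius is kept. An outer sample has $\Lambda|u|\ge(K-o(1))t$, whereas $|u|=o(t)$ at $x$. This gives the second claim.

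(ii) By (7), $|\Delta f|\ge\frac12\alpha\|d\|\,\|\Delta x\|\ge4\rho\|\Delta x\|$. Since $|\Delta f|\le f(x)\le2t$, we have $\|\Delta x\|\le r/20$. On this range $dt/dr\le2\rho$, so $|\Delta t|\le|\Delta f|/2$. The claim follows from $\Delta h=\Delta f-\Delta t$.

(iii) Let a tilde denote values at the accepted point $x+\lambda d$, and put $R=\|w\|+\|\tilde w\|$. Both $\lambda|d_u|$ and $\lambda|d_v|$ are at most $R$. So Lemma 5(c) gives $\lambda d_q=O(\ell t+R)$. From

$$\|\tilde\xi\|^2=(\|\xi\|+\lambda d_q)^2+(\lambda d_\theta)^2$$

and $d_\theta=\Omega(\|d\|)$, we obtain

$$\ell^2=O(\ell t+R).\tag{18}$$

Since $\|\tilde w\|\le\tilde f\le2t$, this first gives $\ell=O(r^5)$. Then $\lambda d_r=O(\ell r)$, so $\tilde t-t=O(\ell t)=O(r^{15})$. As $\tilde f<f(x)$, it follows that $\tilde h\le h+O(\ell t)<\tilde\delta/2$. By (13), $R=O(r^{19}+\ell t)$, and (18) improves to $\ell=O(r^{9.5})$.

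The angle increases by $\arctan\big(\lambda d_\theta/(\|\xi\|+\lambda d_q)\big)=\Omega(\ell)$. The perturbation in (5) has length at most $\epsilon\|d\|=O(t^2)$, which accounts for the remaining error terms. Finally, $\Delta h\le|\Delta t|$ because $\Delta f\le0$. □

**Lemma 7** *There is a constant $\pi_0>0$ such that, in every regular state, each of the following events has conditional probability at least $\pi_0$:*

(i) *a fast step with $\Delta h\le-\alpha\beta h/4$;*

(ii) *a slow step with $|\Delta f|=\Omega(t^2)$;*

(iii) *a reduction of the radius, provided $\Lambda\epsilon/f(x)\ge2K$.*

*Proof* Choose $j$ with $\cos(\theta-j\pi)\ge0$ at $x$. Then $C_j-B_j\ge250A$. We also have $A_j\le100A$ and $C_0\le1750A<B_1$. Evaluate $t,A_j,B_j$ at $x$. By (12), a sample is

- a ramp if $\Lambda|u|/t\in[B_j+2,\ B_j+3]$;
- a cap if $\Lambda|u|/t\in[B_j+A_j+1,\ B_j+A_j+2]$;
- outer if $\Lambda|u|/t\in[K+1,\ K+2]$.

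On either side, each of these slabs has thickness $t/\Lambda\ge\epsilon/(5K)$. The ramp and cap slabs lie in $\{|u|\le\epsilon/4\}$. Under the proviso in (iii), the outer slabs lie in $\{|u|\le2\epsilon/3\}$. Thus each slab has probability bounded below, which proves (iii).

For (i), let all samples be ramps on the side of $x$, or on one fixed side if $u=0$ at $x$. Their gradients have $u$-component of size $\Lambda$, not opposite in sign to $g^0_u$, and their other components are $O(\rho)$. Since $\|d\|\le\|g^0\|\le2$, their total weight $\mu$ is at most $2/\Lambda$. Therefore

$$\|d+g^0\|^2\le2\|g^0\|^2+2d^Tg^0\le2\mu\|g^0\|^2+O(\rho)\le\eta^2.$$

By (14), $d$ is within $2\eta+o(1)$ of the unit vector $-w/\|w\|$. The function $W$ is a norm in $w$ lying between $\|w\|$ and $1.05\|w\|$. So for $0<\lambda\le\|w\|$,

$$f(x+\lambda d)-f(x)\le-(1-3\eta)\lambda<-\alpha(1+3\eta)^2\lambda\le-\alpha\lambda\|d\|^2.$$

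The first trial value of $\lambda$ is at least $1/2$, so the accepted value is at least $\beta\|w\|$. Since $\|d\|\ge0.85$ and $h=W$, we get $|\Delta f|\ge\alpha\beta h/2$. Lemma 6(ii) gives (i).

For (ii), let all samples lie in the ramp and cap slabs, with at least one cap and a ramp on each side. Let $\hat d$ be the direction computed without $g^0$. The cancellation in the proof of Lemma 5 gives $\|\hat d\|=O(t)$, so $\hat d$ is slow.

We have $\hat d_v=0$. By (15) and the choice of $\Lambda$,

$$|\hat d_q|\le300At\epsilon\le\|\hat d\|^2/10.$$

Two ramps on opposite sides have positive weight. Their $\theta$- and $q$-components differ by $O(tr^9)$, and their $r$-components differ by $O(\rho r^9)$. Subtracting the two equalities (10) gives $\hat d_u=O(t^2r^9)$. Hence $\|\hat d\|=(1+o(1))\hat d_\theta$.

Apply (10) to a cap, and use (11) and $\hat d_\theta\le0.41t$. This gives

$$\rho\hat d_r\le-(1-2\zeta-o(1))\,t\hat d_\theta\le-2\|\hat d\|^2.$$

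Consequently $(g^0)^T\hat d\le-\|\hat d\|^2$. Adding $g^0$ therefore does not change the shortest vector, and $d=\hat d$.

For $0<\lambda\le1$, the step $\lambda d$ changes $q$ by at most $\lambda|d_q|+(\frac12+o(1))\lambda^2\|d\|^2$. It follows that

$$f(x+\lambda d)-f(x)\le\big(-2+1.05\cdot0.6+o(1)\big)\lambda\|d\|^2<-\lambda\|d\|^2.$$

The first trial value is at least $1$, so the accepted value is at least $\beta$. Thus $|\Delta f|\ge\alpha\beta\|d\|^2=\Omega(t^2)$. □

**Theorem 2** *Let $\kappa\ge2$, $\alpha,\beta,\gamma\in(0,1)$, $\nu>0$ and $p\ge6$. Apply Algorithm 1, with $I=\emptyset$ and the identity metric, to the coercive, locally Lipschitz, semialgebraic function (12) on $\mathbb R^5$. For every $\epsilon^0>0$ there is a nonempty open set of starting points from which, with positive probability, the set of cluster points of $\{x^k\}$ is the whole circle $\Gamma$. For small $\epsilon^0$ the set can be chosen so that this probability is $1-O((\epsilon^0)^{1/10})$.*

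*Proof* Call a regular state *good* if $h\le r^{19}$ and $\Lambda\epsilon/f\le3K$. Suppose first that the run starts in a good state with a sufficiently small objective value $f_0$. Since $t\le f\le f_0$, the bound $r\le\bar r$ persists.

From a good state, consider a block of $T=\lceil r^{-1/4}\rceil$ iterations. While no sample hits the pit, Lemma 6 shows that each iteration raises $h$ by at most $O(r^{19.5})$ and changes $t$ by $O(r^{19})$. Over the block, $r$, $t$ and $f$ therefore change by factors $1+o(1)$. The ratio $\Lambda\epsilon/f$ decreases only when it is multiplied by $\gamma$, which happens from a value of at least $K/2$. By induction, all these states are regular.

Call the block *successful* if the following three conditions hold:

- no sample hits the pit;
- events (i) and (ii) of Lemma 7 both occur;
- the radius is reduced at least once, in case $\Lambda\epsilon/f\ge2K$ at the start.

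The conditional probability of failure is at most

$$O(Tr^{12})+3(1-\pi_0)^T=O(r^{11}).$$

After a successful block, $h\le(1-\alpha\beta/4)r^{19}+O(r^{19.25})$ and $\Lambda\epsilon/f\le\max\{2,3\gamma\}K(1+o(1))$. So the state is good again, and a new block begins.

Let $f_i$ and $r_i$ be the values at the start of block $i$. Success gives $f_i-f_{i+1}=\Omega(f_i^2)$. Summing over the blocks up to and including the first failure, if any, we obtain

$$\sum_ir_i^{11}\le\sum_if_i^{1.1}\le f_0^{1.1}+O\Big(\int_0^{f_0}s^{-0.9}\,ds\Big)=O(f_0^{0.1}).\tag{19}$$

Hence all blocks succeed with probability $1-O(f_0^{0.1})$.

Consider a run in which they all succeed. Then $f(x^k)\to0$, so the iterates approach $\Gamma$. Since $\rho\ge5f^{0.9}$, Lemma 6(ii) shows that the fast steps have finite total length. By (19), the sums of $\rho t$ and of $t^2$ over all iterations are finite too.

Let $V=t-h$, which lies in $[t/2,t]$. By Lemma 6(ii), fast steps do not decrease $V$. By Lemma 6(iii), a slow step decreases $\log V$ by at most $O(\ell+\rho t)$. Since $V\to0$, the lengths $\ell$ of the slow steps have infinite sum.

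Each slow step advances the angle by at least $\Omega(\ell)-O(t^2)$, and the fast steps change it by a summable amount. So the accumulated angle tends to $+\infty$ while the step lengths tend to zero. Every point of $\Gamma$ is therefore a cluster point.

Finally, let $\epsilon^0$ be arbitrary, and choose $J\ge0$ so that $\epsilon^*=\gamma^J\epsilon^0$ is sufficiently small. The set

$$\{x\in\mathcal D:\ r>0,\ \ h<r^{19},\ \ 2K<\Lambda\epsilon^*/f(x)<3K\}$$

is open and nonempty, and $(x,\epsilon^*)$ is good for each of its points. From such a point, with positive probability, each of the first $J$ iterations samples both outer slabs inside $\mathbb B_{\epsilon^*}(x)$. These iterations reduce the radius to $\epsilon^*$ without moving the iterate. For small $\epsilon^0$ we may take $J=0$, and then $f_0=O(\epsilon^0)$. □

**Remark 2**

(i) Adding the constraint $c_1\equiv-2$ does not affect the runs just described. The algorithm of [5] can therefore diverge on a problem satisfying Assumption 1 at which MFCQ holds everywhere.

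(ii) The proof allows every perturbation permitted by (5) and every sample size $p\ge6$. The divergence is not caused by omitting the differentiability check, and no fixed increase in the sample size prevents it.

By *unconstrained GS* we mean Algorithm 1 or its normalized variant with $I=\emptyset$, the identity metric, and the following form of Step 3, as in [1–3]. The radius is reduced when $\|d^k\|$ is at most a positive tolerance. At each reduction the radius is multiplied by $\gamma\in(0,1)$ and the tolerance by $\vartheta\in(0,1)$.

**Corollary 1** *Fix the scalar parameters of unconstrained GS and a sample size $p\ge n+1$ for each dimension $n$. Its iterates converge almost surely, for every coercive, locally Lipschitz, semialgebraic function and every starting point in $\mathcal D$, if and only if $\gamma<\vartheta$.*

*Proof* The squared tolerance equals $\nu(\epsilon^k)^\kappa$ for a constant $\nu>0$ and $\kappa=2\log\vartheta/\log\gamma$. Thus $\kappa<2$ exactly when $\gamma<\vartheta$. Coercivity provides a cluster point, and Theorems 1 and 2 apply. □

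## 6 Conclusions

On semialgebraic problems satisfying MFCQ, a guarantee that bounded feasible SQP-GS iterates converge holds for every radius exponent below $2$ and for no other exponent. Replacing $\nu\epsilon^2$ by $\nu\epsilon^\kappa$ with $\kappa<2$ adds no work per iteration and gives finite length for every realization of the samples. The counterexample uses large constants and concave kinks, so it limits what can be proved and does not describe typical numerical behavior. We leave open whether $\kappa=2$ suffices for Clarke regular data, and what happens when MFCQ fails at every cluster point.
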